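\documentclass[draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{hyperref}

\renewcommand\vec[1]{\boldsymbol{#1}}
\newcommand\mat[1]{\boldsymbol{#1}}
\newcommand\pair[1]{\begin{bmatrix} #1 & \vec{1} \end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Identifiability for Foreground Signature Extraction in an Intimate Mixing Scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identifiability of a foreground signature in the bag-of-patches model is revisited. Hollis, Raich, Kim, Fishbain, and Kendler showed that the local minimizers of volume and the endpoint fit solutions are exactly the positive multiples of one explicit vector and of its element-wise inverse. For fully tight data, that vector is the true signature. We give a short, self-contained proof of the whole result that uses no derivatives. Every solution is carried to the distinguished vector by a non-negative $2\times 2$ matrix, and a non-negative matrix with positive determinant cannot increase the volume. Both criteria are then handled by one argument.
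\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} intimate mixing, a thin layer of foreground material multiplies the spectrum of the background beneath it. Hollis \emph{et al.}~\cite{hollis2023}, extending \cite{hollis2020}, describe such a scene as a \emph{bag of patches}. The patches share one foreground signature $\vec{f}$, and each has its own unknown background. The data alone do not determine $\vec{f}$. The main result of \cite{hollis2023} is that two selection criteria, minimum volume and endpoint fit, both select exactly the vectors $c\vec{f}_0$ and $c\vec{1}\oslash\vec{f}_0$ with $c>0$. Here $\vec{f}_0$ is explicit, and it equals $\vec{f}$ if the data contain one bare pixel and one fully covered pixel, possibly in different patches. We first recall how this was proved, and then the classical ideas on which our proof draws.

\textbf{Bag-of-patches model}
The only earlier proof known to us is that of Hollis \emph{et al.}\footnote{All numbering and comparisons refer to the arXiv version of \cite{hollis2023}.} They write each solution as a linear fractional function of $\vec{f}$, with four coefficients subject to eight inequalities. For the volume criterion, they pass to three new parameters, show that this parameterization is bijective with a full-rank Jacobian, reduce the constraints to two boxes, and find the signs of the gradient from two Cauchy--Schwarz inequalities. A separate case analysis treats the endpoint criterion. These steps occupy Appendices A--D, F, and H--J of \cite{hollis2023}. The model, the theorems, and the linear fractional form of the solutions are all due to them.

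\textbf{Non-negative matrix factorization}
The columns of a non-negative matrix of rank two lie in the cone spanned by two of them \cite{thomas1974,cohen1993}. Uniqueness proofs under separability and related conditions commonly study the change of basis between two factorizations and the sign constraints that the data impose on it \cite{donoho2004,laurberg2008,fu2018}. We use both ideas, as well as the classical fact that a linear fractional map is determined by its values at three points.

\textbf{Maps that reduce spread}
An increasing function $\varphi>0$ with $\varphi(s)/s$ decreasing makes a positive vector more even in the Lorenz order \cite{marshall1967,fellman1976,jakobsson1976}. Our volume inequality, Lemma~\ref{lem:volume}, is an instance of this principle. It is also akin to Birkhoff's theorem that positive matrices contract the projective metric \cite{birkhoff1957}. We prove it directly in a few lines, and no cited result is used in any of our proofs.

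The simplification comes from three steps:
\begin{enumerate}
    \item We write $\vec{f}_0$ as a function of the candidate solution, instead of writing the candidate as a function of $\vec{f}$. The system of inequalities then becomes $\mat{A}\geq 0$ for a single $2\times 2$ matrix $\mat{A}$.
    \item We read the volume as a squared distance from $\vec{1}$, so that two volumes can be compared entry by entry. This replaces the gradient computation.
    \item We apply the same comparison to $\mat{I}+t\mat{A}$ to exclude all other local minima. No coordinates on the solution set are needed.
\end{enumerate}

Section~\ref{sec:setup} fixes the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:property}--\ref{app:volume}.

\section{Problem Setup}
\label{sec:setup}

\subsection{Notations}

Vectors and matrices are set in boldface, and $\vec{1}$ is the all-ones vector. The symbols $\odot$ and $\oslash$ stand for element-wise product and division, and $\|\cdot\|$ is the Euclidean norm. Inequalities and scalar functions act element-wise.

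\subsection{Bag-of-Patches Model}

The data are $K\geq 1$ matrices $\mat{Y}^{(k)}\in\mathbb{R}^{M\times N_k}$, each of rank two, of the form
\begin{equation} \label{eq:model}
    \mat{Y}^{(k)} = \diag(\vec{v}^{(k)}) \pair{\vec{f}} \mat{C}^{(k)}, \qquad \vec{f}>0, \quad \vec{v}^{(k)}>0, \quad \mat{C}^{(k)}\geq 0 .
\end{equation}
We assume throughout that \emph{$\vec{f}$ has at least three distinct entries}. By the Vandermonde determinant, this is the same as linear independence of $\vec{1}$, $\vec{f}$, and $\vec{f}\odot\vec{f}$. In \cite{hollis2023} this assumption is made in the proofs (see Appendices A and C there), although the theorem statements omit it. It cannot be dropped: Appendix~\ref{app:example} shows that all three theorems below are false without it.

\section{Theory}
\label{sec:theory}

We define solutions, describe how they are related to one another, and then state the identifiability results. Theorems~\ref{thm:minvol}--\ref{thm:complete} are the theorems with the same numbers in \cite{hollis2023}. The data are fixed and satisfy the assumptions of Section~\ref{sec:setup}.

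\subsection{Solutions and Tight Factorizations}

\begin{definition}[Solution] \label{def:solution}
A \emph{factorization} $(\vec{g},\vec{w}^{(k)},\mat{D}^{(k)})$ of the data consists of $\vec{g}>0$, $\vec{w}^{(k)}>0$, and $\mat{D}^{(k)}\geq 0$ with
\begin{equation*}
    \mat{Y}^{(k)} = \diag(\vec{w}^{(k)}) \pair{\vec{g}} \mat{D}^{(k)}, \qquad k=1,\ldots,K .
\end{equation*}
The vector $\vec{g}$ is then called a \emph{solution}. The factorization is \emph{tight} if positive multiples of both $[1,0]^T$ and $[0,1]^T$ occur among the columns of $\mat{D}^{(1)},\ldots,\mat{D}^{(K)}$, not necessarily in the same matrix.
\end{definition}

Since the patches have rank two, no solution is a constant vector.

\subsection{Solution Ambiguity}

With an invertible \emph{non-negative} matrix $\mat{T}$ we associate a map $\varphi_{\mat{T}}$ of $(0,\infty)$ into itself:
\begin{equation*}
    \mat{T} = \begin{bmatrix} \alpha & \gamma \\ \beta & \delta \end{bmatrix}, \qquad \varphi_{\mat{T}}(s) = \frac{\alpha s+\beta}{\gamma s+\delta}.
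\end{equation*}
The difference $\varphi_{\mat{T}}(s)-\varphi_{\mat{T}}(s')$ has the sign of $(s-s')\det\mat{T}$. Thus $\varphi_{\mat{T}}$ is strictly increasing if $\det\mat{T}>0$ and strictly decreasing if $\det\mat{T}<0$. Inserting $\mat{T}\mat{T}^{-1}$ into a factorization, as in \cite[Eq.~(6)]{hollis2023}, gives
\begin{equation} \label{eq:change}
    \mat{Y}^{(k)} = \diag\bigl(\vec{w}^{(k)}\odot(\gamma\vec{g}+\delta\vec{1})\bigr) \pair{\varphi_{\mat{T}}(\vec{g})} \mat{T}^{-1}\mat{D}^{(k)} .
\end{equation}
This is again a factorization whenever $\mat{T}^{-1}\mat{D}^{(k)}\geq 0$ for all $k$. Conversely, a tight factorization can be reached in this way from any other, up to one scalar per patch.

\begin{property} \label{prop:ambiguity}
Let $(\vec{h},\vec{u}^{(k)},\mat{H}^{(k)})$ be a tight factorization in which $\vec{h}$ has at least three distinct entries, and let $(\vec{g},\vec{w}^{(k)},\mat{D}^{(k)})$ be any factorization. Then there are an invertible matrix $\mat{A}\geq 0$ and scalars $\epsilon_k>0$ such that
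\begin{equation} \label{eq:ambiguity}
    \vec{h} = \varphi_{\mat{A}}(\vec{g}) \qquad\text{and}\qquad \mat{D}^{(k)} = \epsilon_k\mat{A}\mat{H}^{(k)}, \quad k=1,\ldots,K .
\end{equation}
\end{property}

Appendix~\ref{app:property} contains the proof. To obtain tight factorizations, let $[c_1,c_2]^T$ run over the columns of all the true coefficient matrices $\mat{C}^{(k)}$, and put
\begin{equation} \label{eq:f0}
    r_a = \min_{c_1>0}\frac{c_2}{c_1}, \qquad r_b = \min_{c_2>0}\frac{c_1}{c_2}, \qquad \vec{f}_0 = (\vec{f}+r_a\vec{1})\oslash(r_b\vec{f}+\vec{1}).
\end{equation}
Both minima are over non-empty sets because $\mat{C}^{(1)}$ has rank two. Write
\begin{equation*}
    \mathcal{E} = \{c\vec{f}_0 : c>0\} \cup \{c\vec{1}\oslash\vec{f}_0 : c>0\}.
\end{equation*}

\begin{lemma} \label{lem:tight}
Every vector in $\mathcal{E}$ has at least three distinct entries and is a solution with a tight factorization.
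\end{lemma}

This is verified in Appendix~\ref{app:tight}.

\subsection{Identifiability Criteria}

\noindent{\bf Minimum-volume solution:}\quad
The volume measure of \cite{hollis2023} is the squared sine of the angle between a positive vector $\vec{x}$ and $\vec{1}$:
\begin{equation} \label{eq:volume}
    \vol(\vec{x}) = 1-\frac{(\vec{x}^T\vec{1})^2}{M\|\vec{x}\|^2} = \frac{1}{M}\min_{\lambda\in\mathbb{R}}\|\lambda\vec{x}-\vec{1}\|^2 .
\end{equation}
The second equality is orthogonal projection, and the minimum is attained at $\lambda=\vec{x}^T\vec{1}/\|\vec{x}\|^2>0$.

\begin{definition}[Minimum-Volume Solution]
A \emph{minimum-volume solution} is a local minimizer of $\vol$ on the set of solutions in $\mathbb{R}^M$.
\end{definition}

We need only one fact about the volume, which is proved in Appendix~\ref{app:volume}.

\begin{lemma} \label{lem:volume}
Let $\vec{x}>0$ be non-constant, and let $\mat{T}\geq 0$ with $\det\mat{T}>0$. Then $\vol(\varphi_{\mat{T}}(\vec{x}))\leq\vol(\vec{x})$, and the inequality is strict unless $\mat{T}$ is diagonal.
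\end{lemma}

\begin{theorem} \label{thm:minvol}
The minimum-volume solutions are exactly the vectors $c\vec{f}_0$ and $c\vec{1}\oslash\vec{f}_0$ with $c>0$.
\end{theorem}

\noindent{\bf Endpoint fit solution:}\quad
The second criterion asks that some pixel be explained as bare background and some pixel as fully covered.

\begin{definition}[Endpoint Fit Solution]
An \emph{endpoint fit solution} is a solution that has a tight factorization.
\end{definition}

\begin{theorem} \label{thm:endpoint}
The endpoint fit solutions are exactly the vectors $c\vec{f}_0$ and $c\vec{1}\oslash\vec{f}_0$ with $c>0$.
\end{theorem}

Theorems~\ref{thm:minvol} and~\ref{thm:endpoint} are proved together in Appendix~\ref{app:theorems}. They show in particular that the two criteria are equivalent.

\subsection{Complete Solutions under Full-Tightness}

\begin{definition}[Full-Tightness]
The patches are \emph{fully tight with respect to $\vec{f}$} if the true factorization \eqref{eq:model} is tight.
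\end{definition}

\begin{theorem} \label{thm:complete}
If the patches are fully tight with respect to $\vec{f}$, then every minimum-volume solution and every endpoint fit solution equals $c\vec{f}$ or $c\vec{1}\oslash\vec{f}$ for some $c>0$.
\end{theorem}

\begin{proof}
Tightness gives $r_a=r_b=0$ in \eqref{eq:f0}, so $\vec{f}_0=\vec{f}$. Apply Theorems~\ref{thm:minvol} and~\ref{thm:endpoint}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Both identifiability criteria of Hollis \emph{et al.} were reduced to the question of whether one non-negative $2\times 2$ matrix is diagonal. If it is not, then its inverse has a negative entry, which rules out an endpoint fit, and the path $\mat{I}+t\mat{A}$ lowers the volume. The proof also gives an explicit neighborhood for each local minimum: a vector in $\mathcal{E}$ has the least volume among all solutions whose entries are ordered in the same way as its own.

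\appendix

\subsection{Proof of Property~\ref{prop:ambiguity}}
\label{app:property}

\begin{proof}
Since $\mat{Y}^{(k)}$ has rank two, each of the two factorizations supplies a basis of its column space. Hence there is an invertible $\mat{A}_k$ with
\begin{equation*}
    \diag(\vec{u}^{(k)})\pair{\vec{h}} = \diag(\vec{w}^{(k)})\pair{\vec{g}}\mat{A}_k, \qquad \mat{D}^{(k)}=\mat{A}_k\mat{H}^{(k)} .
\end{equation*}
Row $i$ of the first equation says that
\begin{equation} \label{eq:rows}
    [g_i,1]\,\mat{A}_k \ \text{ is a positive multiple of } \ [h_i,1].
\end{equation}
Every $[h_i,1]$ is therefore a left eigenvector of $\mat{A}_1^{-1}\mat{A}_k$ with a positive eigenvalue. Three of these vectors are pairwise non-parallel. A $2\times 2$ matrix has at most two eigenvalues, so two of the three share an eigenvalue $\epsilon_k>0$, and they span the plane. Thus $\mat{A}_k=\epsilon_k\mat{A}$ with $\mat{A}=\mat{A}_1$, and $\mat{D}^{(k)}=\epsilon_k\mat{A}\mat{H}^{(k)}$.

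By tightness, each column of $\mat{A}$ is a positive multiple of a column of some $\mat{D}^{(k)}$, so $\mat{A}\geq 0$. Taking the ratio of the two coordinates in \eqref{eq:rows} gives $h_i=\varphi_{\mat{A}}(g_i)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:minvol} and~\ref{thm:endpoint}}
\label{app:theorems}

\begin{proof}
By Lemma~\ref{lem:tight} and Property~\ref{prop:ambiguity}, every $\vec{h}\in\mathcal{E}$ and every factorization $(\vec{g},\vec{w}^{(k)},\mat{D}^{(k)})$ are related by \eqref{eq:ambiguity} for some invertible $\mat{A}\geq 0$. A negative determinant would make $\varphi_{\mat{A}}$ decreasing, so
\begin{equation} \label{eq:sign}
    \det\mat{A}>0 \quad\text{if}\quad h_i>h_j \ \text{and} \ g_i\geq g_j \ \text{for some } i,j .
\end{equation}

\noindent\textbf{Vectors in $\mathcal{E}$ meet both criteria:}
Let $\vec{h}\in\mathcal{E}$. It is an endpoint fit solution by Lemma~\ref{lem:tight}. Fix $i,j$ with $h_i>h_j$. Every solution $\vec{g}$ near $\vec{h}$ has $g_i>g_j$, so \eqref{eq:sign} and Lemma~\ref{lem:volume} give $\vol(\vec{h})=\vol(\varphi_{\mat{A}}(\vec{g}))\leq\vol(\vec{g})$.

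\medskip
\noindent\textbf{Other solutions meet neither:}
Take any factorization $(\vec{g},\vec{w}^{(k)},\mat{D}^{(k)})$ with $\vec{g}\notin\mathcal{E}$. Choose indices $i,j$ at which $\vec{f}_0$ has different entries, labeled so that $g_i\geq g_j$. Let $\vec{h}$ be whichever of $\vec{f}_0$ and $\vec{1}\oslash\vec{f}_0$ has $h_i>h_j$. Then $\det\mat{A}>0$ by \eqref{eq:sign}. Moreover, $\mat{A}$ is not diagonal, since otherwise $\vec{g}$ would be a positive multiple of $\vec{h}$.

It follows that $\mat{A}^{-1}$ has a negative off-diagonal entry. But $\mat{A}^{-1}\mat{D}^{(k)}=\epsilon_k\mat{H}^{(k)}\geq 0$ for all $k$, so tightness of the chosen factorization would force $\mat{A}^{-1}\geq 0$. That factorization was arbitrary, so $\vec{g}$ is not an endpoint fit solution.

For $t>0$, the matrix $\mat{T}=\mat{I}+t\mat{A}$ is non-negative and not diagonal, and $\det\mat{T}=1+t\tr\mat{A}+t^2\det\mat{A}>0$. As the matrices are $2\times 2$, its adjugate is $\mat{I}+t\adj\mat{A}$, and so
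\begin{equation*}
    \mat{T}^{-1}\mat{D}^{(k)} = \epsilon_k\,\frac{\mat{A}+t(\det\mat{A})\mat{I}}{\det\mat{T}}\,\mat{H}^{(k)} \geq 0 .
\end{equation*}
By \eqref{eq:change}, $\varphi_{\mat{T}}(\vec{g})$ is a solution. It has strictly smaller volume than $\vec{g}$ by Lemma~\ref{lem:volume}, and it tends to $\vec{g}$ as $t\to 0$. Hence $\vec{g}$ is not a minimum-volume solution.\footnote{The other factors in \eqref{eq:change} tend to $\vec{w}^{(k)}$ and $\mat{D}^{(k)}$. Theorem~\ref{thm:minvol} therefore also holds if local minimality is understood jointly in all the factors.}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tight}}
\label{app:tight}

\begin{proof}
Take two independent columns $\vec{c},\vec{c}'$ of $\mat{C}^{(1)}$, ordered so that $c_1c_2'>c_2c_1'\geq 0$. Then $r_ar_b\leq (c_2/c_1)(c_1'/c_2')<1$, so the matrix $\mat{R}$ below is invertible:
\begin{equation*}
    \mat{R}=\begin{bmatrix} 1 & r_b \\ r_a & 1 \end{bmatrix}, \qquad \mat{R}^{-1}\begin{bmatrix} c_1 \\ c_2 \end{bmatrix} = \frac{1}{1-r_ar_b}\begin{bmatrix} c_1-r_bc_2 \\ c_2-r_ac_1 \end{bmatrix}.
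\end{equation*}
By \eqref{eq:f0}, $\mat{R}^{-1}\mat{C}^{(k)}\geq 0$ for all $k$, and columns attaining $r_a$ and $r_b$ are sent to positive multiples of $[1,0]^T$ and $[0,1]^T$, respectively. Thus \eqref{eq:change} gives a tight factorization for $\varphi_{\mat{R}}(\vec{f})=\vec{f}_0$.

Now apply \eqref{eq:change} again, with $\mat{T}=\left[\begin{smallmatrix} c & 0 \\ 0 & 1 \end{smallmatrix}\right]$ or $\mat{T}=\left[\begin{smallmatrix} 0 & 1 \\ c & 0 \end{smallmatrix}\right]$. This only rescales and possibly swaps the rows of the coefficient matrices, so it gives tight factorizations for $c\vec{f}_0$ and $c\vec{1}\oslash\vec{f}_0$. All the maps used are injective, so these vectors have as many distinct entries as $\vec{f}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:volume}}
\label{app:volume}

\begin{proof}
A diagonal $\mat{T}$ only rescales $\vec{x}$ and leaves the volume unchanged. Otherwise $\beta>0$ or $\gamma>0$. Then $\varphi=\varphi_{\mat{T}}$ is strictly increasing, while $\varphi(s)/s=(\alpha+\beta/s)/(\gamma s+\delta)$ is strictly decreasing. Consequently, for positive $s\neq\tau$,
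\begin{equation*}
    \varphi(s)/\varphi(\tau) \ \text{ lies strictly between } \ 1 \ \text{ and } \ s/\tau .
\end{equation*}
Choose $\tau>0$ so that $\lambda=1/\tau$ attains the minimum in \eqref{eq:volume} for $\vec{x}$. Each entry of $\varphi(\vec{x})/\varphi(\tau)$ is at least as close to $1$ as the corresponding entry of $\vec{x}/\tau$, and strictly closer when $x_i\neq\tau$. Since $\vec{x}$ is not constant,
\begin{equation*}
    M\vol(\varphi(\vec{x})) \leq \|\varphi(\vec{x})/\varphi(\tau)-\vec{1}\|^2 < \|\vec{x}/\tau-\vec{1}\|^2 = M\vol(\vec{x}). \qedhere
\end{equation*}
\end{proof}

\subsection{Necessity of three distinct entries}
\label{app:example}

This example is not used in the proofs. Let $\vec{f}=[4,1]^T$, $\vec{g}=[2,1]^T=\frac13\vec{f}+\frac23\vec{1}$, and
\begin{equation*}
    \mat{Y}^{(1)}=\pair{\vec{g}}, \qquad \mat{Y}^{(2)}=\begin{bmatrix} \vec{f} & \vec{g} \end{bmatrix}=\diag(\vec{g})\pair{\vec{g}} .
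\end{equation*}
These patches have rank two and satisfy \eqref{eq:model} with $\vec{v}^{(1)}=\vec{v}^{(2)}=\vec{1}$. They are fully tight with respect to $\vec{f}$, so $\vec{f}_0=\vec{f}$. The display also exhibits $\vec{g}$ as an endpoint fit solution.

For any solution $\vec{x}$, put $\rho=\max(x_1/x_2,\,x_2/x_1)$. Within a patch, the ratio of the two entries of a pixel can vary by a factor of at most $\rho$, so $\rho\geq 2$. Since $\vol(\vec{x})=\frac12-(\rho+1/\rho)^{-1}$ increases with $\rho$, the vector $\vec{g}$ is a minimum-volume solution too. Yet $\vec{g}$ is proportional to neither $\vec{f}$ nor $\vec{1}\oslash\vec{f}$.

\begin{thebibliography}{11}

\bibitem{hollis2023}
J.~Hollis, R.~Raich, J.~Kim, B.~Fishbain, and S.~Kendler, ``Identifiable solutions to foreground signature extraction from hyperspectral images in an intimate mixing scenario,'' arXiv:2303.11479, 2023. Journal version: \emph{IEEE Trans. Signal Process.}, vol.~72, 2024.

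\bibitem{hollis2020}
J.~Hollis, R.~Raich, J.~Kim, B.~Fishbain, and S.~Kendler, ``Foreground signature extraction for an intimate mixing model in hyperspectral image classification,'' in \emph{Proc. IEEE ICASSP}, 2020, pp.~4732--4736.

\bibitem{thomas1974}
L.~B. Thomas, ``Rank factorization of nonnegative matrices,'' \emph{SIAM Rev.}, vol.~16, no.~3, pp.~393--394, 1974.

\bibitem{cohen1993}
J.~E. Cohen and U.~G. Rothblum, ``Nonnegative ranks, decompositions, and factorizations of nonnegative matrices,'' \emph{Linear Algebra Appl.}, vol.~190, pp.~149--168, 1993.

\bibitem{donoho2004}
D.~Donoho and V.~Stodden, ``When does non-negative matrix factorization give a correct decomposition into parts?'' in \emph{Advances in Neural Information Processing Systems 16}, 2004.

\bibitem{laurberg2008}
H.~Laurberg, M.~G. Christensen, M.~D. Plumbley, L.~K. Hansen, and S.~H. Jensen, ``Theorems on positive data: On the uniqueness of NMF,'' \emph{Comput. Intell. Neurosci.}, 2008.

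\bibitem{fu2018}
X.~Fu, K.~Huang, and N.~D. Sidiropoulos, ``On identifiability of nonnegative matrix factorization,'' \emph{IEEE Signal Process. Lett.}, vol.~25, no.~3, pp.~328--332, 2018.

\bibitem{marshall1967}
A.~W. Marshall, I.~Olkin, and F.~Proschan, ``Monotonicity of ratios of means and other applications of majorization,'' in \emph{Inequalities}, O.~Shisha, Ed. New York: Academic Press, 1967, pp.~177--190.

\bibitem{fellman1976}
J.~Fellman, ``The effect of transformations on Lorenz curves,'' \emph{Econometrica}, vol.~44, no.~4, pp.~823--824, 1976.

\bibitem{jakobsson1976}
U.~Jakobsson, ``On the measurement of the degree of progression,'' \emph{J. Public Econ.}, vol.~5, pp.~161--168, 1976.

\bibitem{birkhoff1957}
G.~Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, vol.~85, pp.~219--227, 1957.

\end{thebibliography}

\end{document}
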